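# SlackCover: Selecting Skills from Fewer Tasks than Greedy, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SkillCover retains $k$ of $m$ skills by running greedy on $n$ calibration tasks. Its guarantee falls short of $1-1/e$ times the optimal coverage by $O(\sqrt{k\log(em/k)/n})$, even without rollout noise. We study how far this term can be improved. A polynomial-time selector, SlackCover, has expected shortfall $O(\sqrt{k\min(m,n)\log(em/k)}/n)$. We construct pools on which greedy's shortfall exceeds this bound by a factor of almost $\sqrt{m/k}$. For $n\ge k$ and sufficiently large $m/k$, the new rate is optimal within a factor $O(\log^{3/2}(m/k))$ in two senses. Against the fractional optimum, this holds unconditionally for every selector when $m\le k^2$. Against the best library, it holds for polynomial-time selectors at fixed ratios $m/k$ and $n/k$, assuming a large-alphabet version of Feige's random CSP hypothesis.

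## 1 Introduction

A team choosing a skill library pays for every calibration task, because each candidate must be run on it. The SkillCover paper (Anonymous, 2026) shows that $O(k\log(em/k)/\varepsilon^2)$ tasks let greedy come within $\varepsilon$ of its usual $1-1/e$ guarantee. That analysis adds a worst-case approximation loss to a worst-case sampling loss. It leaves open whether a selector must pay both in full.

Consider a fractional library that places total weight $1/2$ on the skills solving some task. Randomized rounding covers that task with probability at least $0.393$, but the $1-1/e$ analysis credits it with only $0.316$. Such slack is present unless the weight is near 0 or 1, and it can absorb sampling error.

SlackCover is designed to use this slack. We make three contributions:

- We give a polynomial-time selector whose expected task-sampling loss improves SkillCover's bound by the factor $\sqrt{\min(1,m/n)}$, up to a constant (Theorem 1).
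- We construct pools on which greedy with a fixed tie priority is polynomially worse, so no sharper analysis of greedy can give this rate (Theorem 2).
- We prove nearly matching lower bounds for $n\ge k$ and large $m/k$. One is unconditional and concerns the fractional optimum when $m\le k^2$. The other concerns the best library and polynomial-time selectors, at fixed ratios and under a random CSP hypothesis (Theorem 3).

## 2 SlackCover: Using the Slack in Rounding

**Skills, tasks and coverage.** The pool is $V=\{1,\dots,m\}$, the baseline is $0$, and the budget is $1\le k\le m$. Skill $a$ has utility $u_a(z)\in[0,1]$ on task $z$. The SkillCover objective is

$$F(S)=\mathbb E\Big[\max_{a\in S\cup\{0\}}u_a(Z)-u_0(Z)\Big],\qquad \mathrm{OPT}=\max_{|S|\le k}F(S).$$

A selector sees the utility rows of $n$ i.i.d. tasks and returns a possibly random library $\hat S$ of size at most $k$. Rows are exact unless stated otherwise. An instance is *binary* if $u_0=0$ and all utilities are 0 or 1. Repeated rollouts add no information on such instances. Logarithms are natural.

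**Fractional coverage.** Let $A(z,\tau)=\{a\in V:u_a(z)-u_0(z)>\tau\}$ and $x(A)=\sum_{a\in A}x_a$. Then $F(S)=\mathbb E\int_0^1\mathbf 1\{S\cap A(Z,\tau)\ne\emptyset\}\,d\tau$. The standard relaxation is

$$\mathrm{LP}=\max_{x\in[0,1]^m,\ x(V)=k}\ \mathbb E\int_0^1\min\{1,x(A(Z,\tau))\}\,d\tau\ \ge\ \mathrm{OPT}.$$

With $\alpha=1-1/e$, define the regrets

$$\mathrm{Reg}=\alpha\,\mathrm{OPT}-\mathbb EF(\hat S),\qquad \mathrm{Reg}_{\rm LP}=\alpha\,\mathrm{LP}-\mathbb EF(\hat S)\ \ge\ \mathrm{Reg}.$$

**A locally curved objective.** Set

$$L=k\log(em/k),\quad r=\min(m,n+1),\quad \gamma=\tfrac12\min\{1,\sqrt{L/r}\},\quad \lambda=1280/\gamma.$$

Define $h$ by $h(0)=0$ and $h'(t)=\mathrm{clip}\big((1+2\gamma-t)/(4\gamma),0,1\big)$, and put

$$\phi(t)=\Big(1-\frac{h(1)}{10}\Big)\min(t,1)+\frac{h(t)}{10}.$$

This modifies $\min(t,1)$ by adding curvature of order $1/\gamma$ near $t=1$.

**Algorithm 1: SlackCover**

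1. For each calibration task, set $\Phi_i(x)=\int_0^1\phi(x(A(Z_i,\tau)))\,d\tau$.
2. Find the maximizer $\hat x$ of $\sum_i\Phi_i(x)-\lambda\sum_a x_a\log x_a$ over $K=\{x\ge0:x(V)=k\}$.
3. Draw $k$ skills independently from $\hat x/k$ and retain those drawn.

## 3 Coverage guarantees

**A faster task rate.** Theorem 1 gives $\mathrm{Reg}\le\mathrm{Reg}_{\rm LP}=O(\rho)$, where

$$\rho=\frac{\sqrt{k\min(m,n)\log(em/k)}}{n}.$$

The number of tasks sufficient for regret $\varepsilon$ is therefore

$$O\Big(\min\Big\{\frac{k\log(em/k)}{\varepsilon^2},\ \frac{\sqrt{mk\log(em/k)}}{\varepsilon}\Big\}\Big).$$

**Why a geometric mean appears.** The proof measures how much a task's fractional coverage drops when that task is left out. The entropy term limits the drop to $O(\gamma)$, at total cost $O(L/\gamma)$. Away from coverage 1, rounding slack pays for the drop. Near coverage 1, curvature and a rank inequality bound the sum of all drops, with additional cost $O(r\gamma)$. Balancing the two costs gives $O(\sqrt{rL})$.

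## 4 Hard instances: from greedy to all efficient selectors

Write $\mu=m/k$ and $\nu=n/k$.

**Greedy follows lucky decoys.** In Theorem 2, a few skills partition the solvable tasks. Many independent decoys are slightly weaker. Greedy almost always finds a decoy that looks better on the calibration sample.

**Every selector misses a diffuse optimum.** Theorem 3 hides many slightly stronger skills among weaker ones. Spreading weight over the stronger skills gives nearly full fractional coverage, but the sample does not identify them.

**Efficient selectors inherit this limit.** We can encode a constraint satisfaction problem (CSP) in the stronger skills, so that a nearly satisfying assignment gives a nearly perfect library. A selector with too small a regret would then refute random instances.

Table 1 compares the results.

**Table 1.** Worst-case $\mathrm{Reg}$. Here $\kappa\in(0,1)$, $\mu=\lceil b^{1+\kappa}\rceil$ for a large integer $b$, and the integer $\nu\ge\mu^2$ are fixed. Lower bounds hold for infinitely many $k$.

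| Selector | Regret | Source |
|---|---|---|
| Greedy | $\Omega_\kappa(\mu^{1/(1+\kappa)}/\nu)$ | Theorem 2 |
| SlackCover | $O(\sqrt{\mu\log\mu}/\nu)$ | Theorem 1 |
| Any polynomial-time selector | $\Omega(\sqrt\mu/(\nu\log\mu))$ | Theorem 3, under Assumption 1 |
| Exhaustive search | at most $\log(e\mu)/\nu$ | Standard; Remark 1 |

## 5 Related Work

**Coverage from sampled tasks.** Karimi et al. (2017), Neoh et al. (2026, Theorem 4.3) and Anonymous (2026, Theorem 2) give $\varepsilon^{-2}$ sample bounds for greedy. Karimi et al. also optimize the relaxation above by stochastic gradient ascent, again at rate $\varepsilon^{-2}$. We use their level-set representation. The relaxation and its $1-1/e$ rounding bound are classical (Ageev & Sviridenko, 2004). With exact population values, greedy also attains $\alpha\,\mathrm{LP}$ (Cornuéjols et al., 1977), so the fractional benchmark is natural for both methods.

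**Fast rates and stability.** Poisson rounding has a concave expected value (Dughmi et al., 2011). Combining it with exp-concave learning (Hazan et al., 2007) gives regret $m/n$ up to logarithms. So does combining multiplicative concentration with the improved ratios available for constant $k/m$ (Filmus et al., 2024). These are the best rates we know how to obtain from earlier work for large $n$. Theorem 1 replaces $m$ by $\sqrt{mk}$. Its proof follows the leave-one-out approach to fast rates (Koren & Levy, 2015) and uses a standard trace–rank inequality, as in Alon (2003). The additional step is to concentrate curvature near 1 and charge the remaining error to rounding slack.

**Computational limits on learning.** Daniely et al. (2013) derive sample lower bounds for efficient learners from random CSP refutation, and our reduction follows that strategy. Zhang et al. (2014) prove a related gap between fast and slow rates in sparse regression. Our assumption is of the type proposed by Feige (2002) and Barak et al. (2013). Kothari et al. (2017) prove the corresponding sum-of-squares lower bounds over every fixed alphabet.

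## 6 Discussion and Conclusion

Greedy attains the best polynomial-time approximation factor for coverage, but it does not make the best use of calibration tasks. Once tasks outnumber candidates, a better rate is available. In the regimes of Theorem 3, at most a factor $O(\log^{3/2}(m/k))$ remains to be gained.

**Limits of the results.** Theorem 1 bounds expected regret, whereas the SkillCover guarantee holds with high probability. Its constant is too large to be informative at that paper's experimental scale. Theorem 3(b) needs Assumption 1 for large alphabets, and we do not derive this from the Boolean case. We make no optimality claim about rollout noise and no claim about deployed agents.

## A Formal guarantees and lower bounds

### A.1 The refutation assumption

Let $D$ be prime. A *literal* is a pair $(i,c)\in[k]\times\mathbb F_D$, and an assignment $y\in\mathbb F_D^k$ satisfies it if $y_i=c$. A *clause* is a disjunction of $D+1$ literals on distinct variables.

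**Assumption 1 (Random CSP refutation).** *For every prime $D$, positive integer $C$ and $\eta>0$, no randomized polynomial-time algorithm, given $Ck$ clauses, does both of the following for all large $k$:*

- *accept with probability at least $2/3$ whenever some assignment satisfies at least a $1-\eta$ fraction of the clauses;*
- *accept with probability at most $1/3$ when the clauses are independent and uniform.*

For $D=2$, this is the randomized form of Feige's random 3-SAT hypothesis. For every $D$, the predicate supports a pairwise uniform distribution, which is the condition used by Kothari et al. Indeed, for uniform $c,c'\in\mathbb F_D$, the $D+1$ values $(c+jc')_{j\in\mathbb F_D}$ and $c'$ are pairwise uniform and always include a zero. Only Theorem 3(b) uses the assumption.

### A.2 Theorem statements

**Theorem 1 (Population coverage of SlackCover).** *SlackCover can be implemented in polynomial time and satisfies $\mathrm{Reg}_{\rm LP}\le2000\rho$ on every instance.*

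*Suppose it instead receives i.i.d. rows of estimates in $[0,1]$ whose errors, given the task, are centered and $\sigma/\sqrt q$-sub-Gaussian. Then $\mathrm{Reg}\le2000\rho+\sigma\sqrt{2\log(k+1)/q}$.*

**Theorem 2 (Greedy is polynomially worse).** *Fix $\kappa\in(0,1)$ and let the integer $b$ be sufficiently large in terms of $\kappa$. Let $k$ be a multiple of $b$, $m=k\lceil b^{1+\kappa}\rceil$ and $n\ge kb^2$. There is a binary instance on which greedy, with any fixed priority order for ties, has*

$$\mathrm{Reg}\ge c_\kappa\,\frac{kb\sqrt{\log b}}{n},$$

*where $c_\kappa>0$ depends only on $\kappa$.*

This exceeds $\rho$ by a factor of order $b^{(1-\kappa)/2}$. At $n=kb^2$, it matches SkillCover's upper bound up to a constant.

**Theorem 3 (Limits on further improvement).** *Let $\mu=m/k$ and $\nu=n/k\ge1$. There are positive absolute constants $c,\mu_0$, and positive constants $c_\kappa,\mu_\kappa$ for each $\kappa\in(0,1]$, such that statements (a) and (b) hold in both of these cases:*

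$$\text{(i)}\quad \mu\ge\mu_0,\qquad \ell=c\,\frac{\sqrt{k\min(m,n)}}{n\log\mu};$$

$$\text{(ii)}\quad \mu\ge\max\{\mu_\kappa,\nu^{1+\kappa}\},\qquad \ell=c_\kappa\min\Big\{1,\sqrt{\frac{k\log\mu}{n}}\Big\}.$$

*(a) If $m\le k^2$, every selector has $\mathrm{Reg}_{\rm LP}\ge\ell$ on some binary instance.*

*(b) Suppose Assumption 1 holds and $\mu,\nu$ are fixed integers. For every randomized polynomial-time selector, there are infinitely many $k$ for which $\mathrm{Reg}\ge\ell$ on some binary instance.*

Case (i) is within $O(\log^{3/2}\mu)$ of $\rho$. Case (ii) matches $\min(1,\rho)$ up to a constant depending on $\kappa$.

**Remark 1.** The restriction to efficient selectors in (b) is necessary. Let $F_n$ be empirical coverage. Since $2^y\le1+y$ on $[0,1]$, each library satisfies $\mathbb E\exp(n[(\log2)F_n(S)-F(S)])\le1$. There are at most $e^L$ libraries, so $\mathbb E\max_S[(\log2)F_n(S)-F(S)]\le L/n$. The empirical maximizer has $\mathbb EF_n(\hat S)\ge\mathrm{OPT}$, and $\log2>\alpha$. Hence it has $\mathrm{Reg}\le L/n$.

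## B Proof of the SlackCover guarantee

We first quantify the rounding slack. We then bound the effect of removing a task and average over the removed task.

### B.1 Supporting lemmas

For $t\ge0$, write $\bar t=\min(t,2)$ and define

$$g(t)=\frac{1-e^{-\bar t}}{\alpha},\qquad s(t)=\min\{t,|t-1|,1\}.$$

**Lemma 1 (Rounding slack).** *The functions $\phi$ and $g$ are concave, nondecreasing, 2-Lipschitz and constant on $[2,\infty)$. Moreover, $\min(t,1)\le\phi(t)\le g(t)-s(t)/10$.*

*Proof.* The first sentence follows from the definitions and $\gamma\le1/2$. Since $\phi(0)=0$ and $\phi(1)=1$, concavity and monotonicity give $\phi(t)\ge\min(t,1)$. The slope of $\phi$ lies in $[0.9,1.1]$ on $(0,1)$ and in $[0,0.1]$ on $(1,2)$. Thus $\phi(t)\le\min(t,1)+s(t)/10$.

On $[0,1]$, the concave function $g(t)-t$ vanishes at both ends and exceeds $0.1$ at $1/2$. On $[1,2]$, the concave function $g(t)-1$ goes from $0$ to $1/e$. Hence $g(t)\ge\min(t,1)+s(t)/5$. ∎

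Fix any $n+1$ tasks, keeping the parameters of Section 2. Let

$$J(x)=\sum_{i=1}^{n+1}\Phi_i(x)-\lambda\sum_a x_a\log x_a.$$

Let $x$ maximize $J$ on $K$, and let $x^i$ maximize $J-\Phi_i$. These points are unique by strict concavity. Their coordinates are positive because the entropy has infinite slope at zero. Write

$$A_{i\tau}=A(Z_i,\tau),\quad t_{i\tau}=x(A_{i\tau}),\quad t'_{i\tau}=x^i(A_{i\tau}),\quad \Delta_{i\tau}=(\bar t_{i\tau}-\bar t'_{i\tau})_+,$$

$$\Delta_i=\int_0^1\Delta_{i\tau}\,d\tau,\qquad \Delta=\sum_i\Delta_i,\qquad \mathcal S=\sum_i\int_0^1s(t_{i\tau})\,d\tau.$$

We use the nonnegative remainders

$$B(t,t')=h(t)+h'(t)(t'-t)-h(t'),\qquad \mathrm{KL}(x^i\|x)=\sum_a\Big(x^i_a\log\frac{x^i_a}{x_a}-x^i_a+x_a\Big).$$

**Lemma 2 (Removing one task).** *For every $i$,*

$$\lambda\,\mathrm{KL}(x^i\|x)+\frac1{10}\sum_j\int_0^1B\big(t_{j\tau},x^i(A_{j\tau})\big)\,d\tau\le2\Delta_i.\tag{1}$$

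*Consequently,*

$$\Delta_{i\tau}^2\le4\bar t_{i\tau}\Delta_i/\lambda,\qquad \Delta_i\le8/\lambda.\tag{2}$$

*Proof.* Split $J=J_0+J_1$, where $J_0$ contains the $\min(t,1)$ terms. Then $J_0$ is concave and $J_1$ is differentiable at $x$. Optimality of $x$ along the segment to $x^i$ gives

$$J_0(x^i)-J_0(x)+\nabla J_1(x)\cdot(x^i-x)\le0.$$

Therefore $J(x)-J(x^i)\ge J_1(x)+\nabla J_1(x)\cdot(x^i-x)-J_1(x^i)$, which is the left side of (1). Optimality of $x^i$ and Lemma 1 give $J(x)-J(x^i)\le\Phi_i(x)-\Phi_i(x^i)\le2\Delta_i$. This proves (1).

The summand of KL at $a$ is at least $(x_a-x^i_a)_+^2/(2x_a)$. By Cauchy–Schwarz and (1),

$$(t_{i\tau}-t'_{i\tau})_+^2\le2t_{i\tau}\mathrm{KL}(x^i\|x)\le4t_{i\tau}\Delta_i/\lambda.$$

The function $(t-t')^2/t$ increases in $t$ for $t\ge t'$, so the inequality survives truncation at 2. This is the first part of (2). Integrating its square root gives $\Delta_i\le\sqrt{8\Delta_i/\lambda}$, and hence the second part. ∎

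**Lemma 3 (Total leave-one-out loss).** $\Delta\le\mathcal S/80+320r\gamma$.

*Proof.* **Levels far from 1.** If $|t-1|>\gamma$, then $\bar t\le2s(t)/\gamma$. For such levels, (2) and $\lambda\gamma=1280$ give

$$\Delta_{i\tau}\le\sqrt{\Delta_i\,s(t_{i\tau})/160}\le\Delta_i/4+s(t_{i\tau})/160.$$

Their total contribution to $\Delta$ is at most $\Delta/4+\mathcal S/160$.

**Levels near 1.** Let $I_j=\{\tau\in[0,1]:|t_{j\tau}-1|\le\gamma,\ t_{j\tau}>t'_{j\tau}\}$. Define a square matrix of order $n+1$ by

$$M_{ji}=\int_{I_j}\big(x(A_{j\tau})-x^i(A_{j\tau})\big)\,d\tau.$$

The remaining contribution to $\Delta$ is exactly $\operatorname{tr}M$. The entry $M_{ji}$ is the inner product of $\int_{I_j}\mathbf 1_{A_{j\tau}}\,d\tau$ with $x-x^i$ in $\mathbb R^m$. Hence $\operatorname{rank}M\le r$.

Let $H(y)=y^2/2$ for $|y|\le\gamma$, and $H(y)=\gamma|y|-\gamma^2/2$ otherwise. If $|t-1|\le\gamma$, then $h''=-1/(4\gamma)$ on $(t-\gamma,t+\gamma)$. Since $h$ is concave everywhere, $B(t,t')\ge H(t-t')/(4\gamma)$.

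The function $H$ is convex, $H(0)=0$, and $I_j$ has measure at most 1. Jensen's inequality, (1) and (2) therefore give

$$\sum_jH(M_{ji})\le80\gamma\Delta_i\le640\gamma/\lambda=\gamma^2/2.$$

Thus every $|M_{ji}|\le\gamma$, so $H(M_{ji})=M_{ji}^2/2$. Summing the first inequality over $i$ gives $\|M\|_F^2\le160\gamma\Delta$. Consequently,

$$\operatorname{tr}M\le\sqrt r\,\|M\|_F\le\sqrt{160r\gamma\Delta}\le\Delta/4+160r\gamma.$$

Adding the two contributions and rearranging proves the lemma. ∎

### B.2 Population coverage guarantee

*Proof of Theorem 1.* We always have $L\le m$. If $L>r$, then $m\ge L>n$, so $\rho>1$ and the bound is trivial. Assume $L\le r$.

Let $x^\star$ attain LP. Its coordinates are at most 1, so $\sum_a x^\star_a\log x^\star_a\le0$. Also $\sum_a x_a\log x_a\ge-k\log(m/k)\ge-L$. Optimality of $x$ gives $\sum_i\Phi_i(x)\ge\sum_i\Phi_i(x^\star)-\lambda L$. By Lemmas 1 and 3,

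$$\begin{aligned}
\sum_i\int_0^1g(t'_{i\tau})\,d\tau
&\ge\sum_i\Phi_i(x)+\mathcal S/10-2\Delta\\
&\ge\sum_i\Phi_i(x^\star)-\lambda L-640r\gamma\\
&=\sum_i\Phi_i(x^\star)-2880\sqrt{rL}.
\end{aligned}$$

Now draw the $n+1$ tasks independently. Each $x^i$ has the law of $\hat x$ and is independent of $Z_i$. Rounding meets a set of weight $t$ with probability $1-(1-t/k)^k\ge\alpha g(t)$. Each summand on the left therefore has expectation at most $\mathbb EF(\hat S)/\alpha$. Lemma 1 gives $\mathbb E\Phi_i(x^\star)\ge\mathrm{LP}$. Hence

$$\mathrm{Reg}_{\rm LP}\le\frac{2880\,\alpha\sqrt{rL}}{n+1}\le1900\rho.$$

Each $\Phi_i$ is a sum of at most $m$ explicit concave terms, and the objective is $\lambda/k$-strongly concave in $\ell_1$. The ellipsoid method finds $\hat x$ within $\ell_1$ distance $1/n$ in polynomial time. This changes the rounding law by at most $1/n\le\rho$ in total variation.

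For noisy rows, apply the result to the distribution of the estimates. Its objective is $\tilde F(S)=\mathbb E[\max_{a\in S\cup\{0\}}\hat u_a-\hat u_0]$. Jensen's inequality and the sub-Gaussian maximal inequality give

$$F(S)\le\tilde F(S)\le F(S)+\sigma\sqrt{2\log(k+1)/q}$$

for every $|S|\le k$. The second claim follows. ∎

## C Proof of the lower bound for greedy

Asymptotic notation in this appendix refers to $b\to\infty$ with $\kappa$ fixed.

### C.1 The decoy construction

Put

$$z_+=\sqrt{2(1+3\kappa/4)\log b},\qquad z_-=\sqrt{2(1+\kappa/2)\log b},$$

$$\delta=\frac{z_+-z_-}{2b},\qquad p=\frac{1-\delta}{b},\qquad w=\lceil4/\kappa\rceil.$$

Thus $\delta$ is a positive constant times $\sqrt{\log b}/b$.

Divide the pool into $k/b$ equal blocks. Each has $b$ *partition skills*, and its other skills are *decoys*. A task belongs to each given block with probability $b^3/n$. With the remaining probability, no skill solves it.

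A task in a block is solved by exactly one of that block's partition skills, chosen uniformly. Each decoy of the block solves it independently with probability $p$, and no other skill does. The $k$ partition skills attain $\mathrm{OPT}=v$, where $v=kb^2/n\le1$.

Marginal gains in a block depend only on picks in that block. Greedy's picks there are therefore an initial segment of the sequence it would produce on the block alone.

**Lemma 4 (Greedy rarely picks partition skills).** *With probability at least $1-3/b$, the first $3b$ terms of a block's greedy sequence contain fewer than $w$ partition skills.*

*Proof.* Except with probability $1/b$, the block's number $n_0$ of calibration tasks lies in $[b^3/2,2b^3]$. Condition on such a value, and set $T(u)=pu+z_+\sqrt{pu}$.

**A lucky decoy is always available.** Consider sets $S$ of at most $3b$ skills in the block, including at most $w$ partition skills. Let $U(S)$ be the block's calibration tasks left uncovered. Let $G$ be the event that, for every such $S$, we have $|U(S)|\ge n_0/30$ and some decoy solves at least $T(|U(S)|)$ tasks of $U(S)$.

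Fix $S$. Each task is uncovered with probability at least $(1-w/b)(1-1/b)^{3b}\ge1/25$. By Hoeffding's inequality, the first requirement fails with probability $e^{-\Omega(b^3)}$.

For the second, we use Slud's inequality (1977). For $p\le1/4$ and an integer $y$ with $pu\le y\le u$, it states that

$$\Pr(\mathrm{Bin}(u,p)\ge y)\ge\Pr\Big(N(0,1)\ge\frac{y-pu}{\sqrt{up(1-p)}}\Big).$$

Condition on the columns of $S$, with $|U(S)|\ge n_0/30$. At least $b^{2+\kappa}/2$ decoys remain. Each independently reaches the threshold with probability at least $b^{-1-3\kappa/4-o(1)}$. All fail with probability at most $\exp(-b^{1+\kappa/4-o(1)})$. There are $\exp(O(b\log b))$ sets $S$, so $\Pr(G^c)\le1/b$.

**A specified partition skill rarely competes.** Fix distinct partition skills $a_1,\dots,a_w$. Define an auxiliary greedy run of at most $3b$ picks. In phase $l$, only decoys and $a_l$ are eligible, and the phase ends when $a_l$ is picked. If these are the first $w$ partition skills among the true run's first $3b$ picks, in this order, then the auxiliary run completes all $w$ phases.

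Let $\mathcal F_l$ be generated by all decoy columns and the columns $a_1,\dots,a_l$. Then $\mathcal F_{l-1}$ determines whether phase $l$ starts. It also determines the uncovered sets $U_0\supseteq U_1\supseteq\cdots$ that would arise if only decoys were picked from that point.

Let $E_l\in\mathcal F_l$ be the event that phase $l$ starts and $a_l$ solves at least $T(|U_t|)$ tasks of some $U_t$ with $|U_t|\ge n_0/30$. On $G$, completing phase $l$ implies $E_l$.

No task of $U_0$ is solved by $a_1,\dots,a_{l-1}$. Given $\mathcal F_{l-1}$, the entries of $a_l$ on $U_0$ are thus independent Bernoulli variables with mean $p_l=1/(b-l+1)$. Order them so that every $U_t$ is an initial segment, and let $W_u$ be their centered partial sums. For $u\le2b^3$,

$$(p_l-p)u=(1+o(1))\,\delta pu\le2b\delta\sqrt{pu}=(z_+-z_-)\sqrt{pu}.$$

So $E_l$ requires $W_u\ge z_-\sqrt{pu}$ for some $u\in[n_0/30,n_0]$.

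Cover this range by $O(\log b)$ intervals $[u_0,u_1]$ with $u_1=(1+1/\log b)u_0$. With $y=z_-\sqrt{pu_0}$, Bernstein's maximal inequality bounds the probability for one interval by

$$\exp\Big(-\frac{y^2}{2(p_lu_1+y/3)}\Big)=b^{-1-\kappa/2+o(1)}.$$

Hence $\Pr(E_l\mid\mathcal F_{l-1})\le b^{-1-\kappa/4}$ and $\Pr(\bigcap_lE_l)\le b^{-w-1}$. A union bound over at most $b^w$ ordered lists contributes $1/b$. The three failure probabilities sum to at most $3/b$. ∎

### C.2 Population coverage of greedy

*Proof of Theorem 2.* Suppose the event in Lemma 4 holds for a block and greedy makes $t\le3b$ picks there. Its population coverage, conditional on that block, is at most

$$1-(1-p)^t+\frac wb\le1-e^{-pt}+\frac{w+2}{b}\le\alpha+\frac{pt-1}{e}+\frac{w+2}{b}.$$

The last step uses the tangent to $1-e^{-y}$ at $y=1$. The final expression exceeds 1 when $t>3b$, so it is a valid bound for every $t$. It is always positive, so adding 1 makes it valid when the event fails.

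The average of $t$ over blocks is $b$, and $pb-1=-\delta$. For large $b$,

$$\mathbb EF(\hat S)\le v\Big(\alpha-\frac\delta e+\frac{w+5}{b}\Big)\le v\Big(\alpha-\frac\delta3\Big).$$

Thus $\mathrm{Reg}\ge v\delta/3=c_\kappa kb\sqrt{\log b}/n$. ∎

## D Proof of the lower bounds for general selectors

We choose parameters, prove that stronger skills can be hidden, and apply this fact to each benchmark. We may assume $k\ge\mu$: this is the hypothesis in (a), and it holds for large $k$ in (b).

### D.1 Choice of parameters

We need $\delta>0$, $v\in(0,1]$, $\theta\ge1$ and a prime $D\in[10^4/\delta^2,\,2\cdot10^4/\delta^2]$ such that

$$\theta\delta\le\frac14,\qquad 5v\nu\theta^2\delta^2+\log(8D)\le\theta\log\frac{\mu}{16D}.\tag{3}$$

Bertrand's postulate supplies a prime in this range. We will prove both lower bounds with $\ell=v\delta/20$.

In case (i), take

$$\theta=\log\mu,\quad \delta=\max\Big\{\frac{2000}{\sqrt\mu},\frac1{5\sqrt\nu\log\mu}\Big\},\quad v=\min\Big\{1,\frac1{5\nu\delta^2\log\mu}\Big\}.$$

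For large $\mu$, we have $\theta\delta\le1/4$. Also $D\le\mu/200$, so $\mu/(16D)\ge e^2$. These choices give

$$v\delta\ge\frac{\sqrt{\min(\mu,\nu)}}{10^4\,\nu\log\mu}=\frac{\sqrt{k\min(m,n)}}{10^4\,n\log\mu}.$$

In case (ii), take

$$\theta=\lceil8/\kappa\rceil,\quad \delta=\frac1{4\theta}\min\Big\{1,\sqrt{\frac{\log\mu}{\nu}}\Big\},\quad v=1.$$

Here $\delta^{-2}\le16\theta^2\nu\le16\theta^2\mu^{1-\kappa/2}$, so $16D\le\mu^{1-\kappa/4}$ for large $\mu$.

In both cases, each term on the left of the second inequality in (3) is at most $\log\mu$, and the right side is at least $2\log\mu$. So (3) holds. It implies $k\ge\mu>16D>10^5/\delta^2$.

### D.2 Hiding the stronger skills

Label each skill *strong* independently with probability $\pi=2D/\mu<1/8$, and otherwise *weak*. Given the labels, a *random row* has independent Bernoulli entries, with mean $1/k$ for strong skills and $(1-\delta)/k$ for weak skills. Let $\mathrm{cov}(S)$ be the probability, given the labels, that $S$ covers a fresh random row. By Chernoff's inequality, at least $Dk$ skills are strong except with probability $e^{-Dk/4}$.

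**Lemma 5 (Strong skills remain hidden).** *Let $\omega$ be randomness independent of the labels and rows, and let $n_0(\omega)$ be stochastically dominated by $\mathrm{Bin}(n,v)$. If a library $\hat S$ of size at most $k$ is a function of $\omega$ and $n_0$ random rows, independent given the labels, then $\mathbb E\,\mathrm{cov}(\hat S)\le\alpha-0.18\delta$.*

*Proof.* Let $\Lambda_a$ be the strong-to-weak likelihood ratio of the observed column $a$. For one entry, the $\theta$-th moment of this ratio under the strong law is

$$\frac1k(1-\delta)^{-\theta}+\Big(1-\frac1k\Big)\Big(1+\frac{\delta}{k-1}\Big)^{-\theta}\le1+\frac{5\theta^2\delta^2}{k}.$$

We used the Taylor bounds $(1-\delta)^{-\theta}\le1+\theta\delta+4\theta^2\delta^2$ and $(1+y)^{-\theta}\le1-\theta y+\theta^2y^2$, valid for $\theta\ge1$, $\theta\delta\le1/4$ and $y\ge0$. Averaging over $n_0$ gives

$$\mathbb E[\Lambda_a^\theta\mid a\text{ strong}]\le\exp(5v\nu\theta^2\delta^2).$$

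Put $\Gamma=\mu/(16D)=1/(8\pi)$. Markov's inequality and (3) give $\Pr(\Lambda_a>\Gamma\mid a\text{ strong})\le1/(8D)$. The expected number of strong skills with $\Lambda_a>\Gamma$ is therefore at most $\pi m/(8D)=k/4$.

Given $\omega$, the label–column pairs are independent across skills. Changing the label of $a$ gives

$$\Pr(a\in\hat S,\ a\text{ strong},\ \Lambda_a\le\Gamma)\le\frac{\pi\Gamma}{1-\pi}\Pr(a\in\hat S,\ a\text{ weak})\le\tfrac14\Pr(a\in\hat S).$$

Summing over $a$ and adding the previous bound, $\hat S$ contains at most $k/2$ strong skills in expectation.

For numbers $p_a\in[0,1]$, we have $\prod e^{-p_a}-\prod(1-p_a)\le\sum p_a^2/2$. A library with $j$ strong skills therefore satisfies

$$\mathrm{cov}(S)\le1-e^{-1+\delta(1-j/k)}+\frac1{2k}\le\alpha-\frac\delta e\Big(1-\frac jk\Big)+\frac1{2k}.$$

Take expectations and use $1/(2e)>0.183$ and $1/(2k)<\delta/1000$. ∎

### D.3 The fractional benchmark

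*Proof of Theorem 3(a).* Given the labels, let a task be a random row with probability $v$, and the zero row otherwise. Lemma 5 bounds the selector's coverage, averaged over labels, by $v(\alpha-0.18\delta)$.

If at least $Dk$ skills are strong, put weight $1/D$ on $Dk$ of them. The weight covering a random row has mean 1 and variance at most $1/D$. Hence $\mathrm{LP}\ge v(1-D^{-1/2})$, and

$$\mathbb E\,\mathrm{LP}\ge v\big(1-D^{-1/2}-e^{-Dk/4}\big)\ge v(1-\delta/50).$$

Some labeling therefore has $\mathrm{Reg}_{\rm LP}\ge0.16\,v\delta\ge\ell$. ∎

### D.4 The best-library benchmark

**Lemma 6 (Turning clauses into rows).** *There is an efficient randomized map from clauses to sets of literals with two properties. A uniform clause produces a set containing each of the $Dk$ literals independently with probability $1/k$. For any fixed clause, each of its literals is kept with probability at least $1-2/\sqrt D-D^2/k$.*

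*Proof.* Draw a set $Q$ from the stated product law. If two of its literals share a variable, output $Q$. Otherwise resize the clause to $|Q|$ literals. To shrink it, take a uniform subset. To enlarge it, add uniform literals on distinct new variables.

For a uniform clause, the resized set is uniform among sets of that size on distinct variables. This is also the conditional law of $Q$, which proves the first property.

A repeated variable has probability at most $D^2/k$. The size $|Q|$ has mean $D$ and variance at most $D$. Shrinking therefore loses a given literal with probability at most

$$\frac{\mathbb E(D+1-|Q|)_+}{D+1}\le\frac{1+\sqrt D}{D+1}\le\frac2{\sqrt D}.\qquad∎$$

*Proof of Theorem 3(b).* Suppose a polynomial-time selector has $\mathrm{Reg}<v\delta/20$ on every binary instance for all large $k$. The parameters $\delta,v,D$ do not depend on $k$. Set $N=k\lceil10^4\log(e\mu)/\delta^2\rceil$. Given a batch of $N$ clauses, compute a score as follows.

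1. Draw the labels. If at least $Dk$ skills are strong, identify the first $Dk$ of them with the literals.
2. Build an $N\times m$ binary table. Fill the literal columns, if present, by applying Lemma 6 independently to each clause. Fill all other entries independently according to their labels.
3. Define a task to be a uniform row of the table with probability $v$, and the zero row otherwise. Run the selector on $n$ independent such tasks.
4. Return the fraction $X$ of table rows covered by its library.

**Random clauses.** Given the labels, the table consists of independent random rows. The sampled indices are independent of the table, and the number of distinct sampled rows is dominated by $\mathrm{Bin}(n,v)$. Lemma 5 thus applies.

There are at most $e^L$ libraries. By Hoeffding's lemma and the maximal inequality, the largest excess of table coverage over $\mathrm{cov}$ has expectation at most $\sqrt{L/(2N)}\le\delta/100$. Hence

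$$\mathbb EX\le\alpha-0.17\delta.\tag{4}$$

**Nearly satisfiable clauses.** Fix any batch, and suppose an assignment $y$ satisfies a fraction $f$ of it. By Lemma 6, the size-$k$ library $\{(i,y_i):i\in[k]\}$ covers an expected fraction at least $f-\delta/50-o(1)$ of the table. The $o(1)$ term includes the event that too few skills are strong.

Conditional on the table, step 3 supplies i.i.d. tasks from a binary instance. The selector's guarantee gives

$$\mathbb EX\ge\alpha\big(f-\delta/50-o(1)\big)-\delta/20.\tag{5}$$

**Refutation.** Split an input into $R=\lceil625/\delta^2\rceil$ batches of $N$ clauses. Its density $RN/k$ is a constant integer. Score the batches with independent randomness, and accept if the mean score is at least $\alpha-0.13\delta$.

On random inputs, (4) bounds the expected mean by $\alpha-0.17\delta$. If some assignment satisfies at least a $1-\delta/50$ fraction of the input, averaging (5) makes the expected mean at least $\alpha-0.09\delta$ for large $k$.

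In either case, the scores are independent and lie in $[0,1]$. Chebyshev's inequality bounds the error probability by $1/(4R(0.04\delta)^2)\le1/4$. All sampling probabilities are efficiently computable, so the procedure can be simulated in polynomial time within total variation $o(1)$. This contradicts Assumption 1 with $\eta=\delta/50$. ∎
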